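# On Simulating Few-Call Black-Box Witness Generators by Rejection Sampling in the DPLL(T) Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generators of uniform SAT witnesses are usually compared by how many solver calls they make. We show that a small number of easy calls is possible only when rejection sampling works almost as well. Our result covers every generator that treats the formula as a black box and guarantees a constant-factor pointwise upper bound on its output probabilities, whether or not it uses hashing. The solver is assumed to follow the DPLL(T) model, in which added constraints reach the SAT engine only as lemmas over the $n$ sampling variables. Suppose that, with constant probability, a run succeeds and the lemma counts of its unsatisfiable calls have product at most $W$. From the lemmas of polynomially many runs and an estimate of the number of witnesses, we compile a rejection sampler. With high probability, it produces unlimited independent, exactly uniform witnesses using $O(n^2)\,W^{\log_2 n+O(1)}$ expected membership tests each. The leading constant in the exponent is optimal. In the same model, generators with $q$ unsatisfiable calls need $2^{\Omega(n/q)}$ lemmas in some call, even on disjoint two-literal clauses, and this is tight. A weaker simulation holds for solvers that also recover short XORs from the formula.

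## 1 Introduction

Constrained-random verification needs many stimuli, spread evenly over the solutions of a constraint system. Chakraborty, Fremont, Meel, Seshia and Vardi [6] designed UniGen2 for this purpose. It enumerates a random XOR cell and returns several of its witnesses, giving up independence to reach a constant number of SAT calls per sample. Their aim was to bring guaranteed sampling close to the cost of ordinary solving.

This raises two questions. First, a call count says nothing about how hard the calls are. Can a better generator keep its calls both few and easy? Second, UniGen2 reuses the witnesses of a cell but discards the proof that the cell has no others. How many samples is that proof worth?

We answer both questions for black-box generators with a pointwise guarantee, running on DPLL(T) solvers. The lemmas of an unsatisfiable call describe a union of subcubes that contains every witness. One such union may be far too large to sample from. The pointwise guarantee, however, forces the surplus to vary from run to run. We prove that intersecting $\log_2 n+O(1)$ runs, and discarding the large pieces, is enough to remove it.

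Our contributions, all within this model, are as follows.

1. **Simulation.** If runs have lemma counts with product at most $W$, then polynomially many runs compile into an exact rejection sampler of cost $O(n^2)W^{\log_2 n+O(1)}$ (Theorem 1). This holds formula by formula. For pairwise independent hashing, only the cost of closing one cell matters (Corollary 1).
2. **Sharpness.** XOR hashing needs at most $O(n)$ times as many lemmas as the cost of the best such sampler (Theorem 2). The exponent $\log_2 n$ cannot be reduced by any constant factor (Theorem 4).
3. **Calls against lemmas.** On disjoint two-literal clauses, $q$ unsatisfiable calls require $2^{\Theta(n/q)}$ lemmas in the hardest call (Theorem 5).
4. **XOR recovery.** A weaker simulation, using affine subspaces, holds when the solver also recovers short XORs (Theorem 3).

The compiled sampler is not meant as a faster tool. Its existence shows that, in this model, no redesign of the hash functions or of a constant-call generator can gain more than quasi-polynomially over rejection sampling from a DNF.

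## 2 Notation and Preliminaries

Let $F$ be a satisfiable CNF formula over variables $X$, and let $S\subseteq X$ be a sampling set with $|S|=n$. We write $R\subseteq\{0,1\}^n$ for the set of satisfying assignments projected on $S$, and call its elements *witnesses*. A *membership test* decides whether a given $y$ lies in $R$. It is an evaluation when $S=X$, or when $F$ encodes a circuit with inputs $S$. In general it is a SAT call with all of $S$ assigned. Logarithms are to base 2, and $H$ is the binary entropy function.

**Rejection cost.** A *cube* is a subset of $\{0,1\}^n$ obtained by fixing some coordinates. Its dimension is the number of free coordinates. For a list $\mathcal L$ of cubes, put
$$\mathrm{cost}(\mathcal L)=\sum_{Q\in\mathcal L}\Big(1+\frac{|Q|}{|R|}\Big).$$
The *rejection cost* $\rho(R)$ is the least cost of a list whose union contains $R$. The cost bounds both the length of the list and the expected number of trials in rejection sampling from it.

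**Generators.** A *query* is a set $G\subseteq\{0,1\}^n$, described by constraints of any kind. A *solver for $R$* returns some element of $R\cap G$, or $\bot$ if there is none. It may be randomized and keep state.

A *black-box generator* is a probabilistic algorithm that accesses $R$ only through queries, and outputs a witness or fails. It is *$u$-bounded* if
$$\Pr[\text{output}=y]\le u/|R|$$
for every nonempty $R\subseteq\{0,1\}^n$, every solver for $R$, and every $y\in R$. A black-box almost-uniform generator with tolerance $\varepsilon$, in the sense of [6,7], is $(1+\varepsilon)$-bounded. We need no lower bound on individual probabilities.

**Certificates.** In the DPLL(T) architecture [18], a SAT engine holds $F$ and a theory module holds $G$. The module sends the engine *lemmas*, which are clauses over $S$ implied by $G$. Clauses of $G$ itself, such as blocking clauses, count as lemmas. Gaussian elimination can be attached to a solver in this way [16].

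When the answer is $\bot$, every witness falsifies some lemma. The assignments falsifying a lemma form a cube disjoint from $G$. We therefore assume that every answer $\bot$ comes with a *certificate*: a list of cubes, each disjoint from $G$, whose union contains $R$.

Both sides may otherwise reason without limit. What the model excludes is exposing auxiliary variables of $G$ to the engine, as happens when long XORs are cut into short ones.

The *weight* of a run is $T_1T_2\cdots T_q$, where $T_1,\dots,T_q$ are the lengths of the certificates of its unsatisfiable calls. Satisfiable calls are free. A run is *$W$-good* if it outputs a witness and has weight at most $W$.

**Cells.** For a hash function $h:\{0,1\}^n\to\{0,1\}^m$, the *cell* is $C=h^{-1}(0)$. Enumerating it ends with the unsatisfiable *closing query* $C\setminus R$. The family $H_{xor}(n,m)$ of all affine maps over $\mathbb F_2$ is 3-wise independent [11].

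## 3 Related Work

Uniform generation with oracles goes back to Jerrum, Valiant and Vazirani [13] and to Bellare, Goldreich and Petrank [3]. Gomes, Sabharwal and Selman [11] and the UniGen line [6,7] made XOR hashing practical. Delannoy and Meel [8] obtained almost-uniform generation with $O(\log n)$ calls for any fixed tolerance. Our query model is that of Stockmeyer [21] with witnesses returned, for which Chakraborty et al. [5] proved a nearly logarithmic lower bound for counting. The call bounds in these works charge the same for every call.

The difficulty of the calls has been studied separately. Dudek, Meel and Vardi [9] observed exponential running times on random CNF-XOR formulas and proved that their solution spaces shatter. Meel and Akshay [17] shortened the XORs needed for counting. Soos and Meel [20] integrated XOR recovery into the solver. Tan et al. [22] retain the refutations of cells in order to certify approximate counts. We use refutations to generate further samples.

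Counting theory lemmas is an established way to bound DPLL(T) from below. The closest work of this kind is by Hadarean, Horn and King [12], whose criterion rests on the same fact that every propositional model must falsify a lemma. For resolution over parities, which underlies the solver of Beame and Sun [2], lower bounds were recently proved by Braun [4] and Pang [19]. Those results bound refutations of given formulas. Ours quantifies over all generators in the model, and turns short certificates into a sampler.

We borrow the union sampler of Karp, Luby and Madras [14], the isolation procedure of Valiant and Vazirani [23], and Kelly's betting argument [15]. The hypothesis of Lemma 2 resembles the spread condition of [1,10], where logarithmically many random sets are also combined. We do not use the theorems of those papers.

## 4 A Sampler Compiled from Refutations

The *envelope* of a run consists of all nonempty intersections $Q_1\cap\dots\cap Q_q$, where $Q_i$ ranges over its $i$-th certificate. If $q=0$, it consists of $\{0,1\}^n$ alone. The envelope of a $W$-good run has at most $W$ cubes, covers $R$, and is disjoint from every unsatisfiable query of that run.

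**Algorithm.** There are two stages. CompileCover is run once. It takes the weight bound $W$, an integer $j$, and a number $M$ that overestimates $|R|$ as specified in Theorem 1. Every run uses fresh randomness and a fresh solver.

**Algorithm 1** CompileCover$(W,j,M)$

```
1: d ← log M + 8n/2^j + 1;  L ← empty list
2: repeat 2n(n+1) times
3:     for k = 1 to j
4:         run the generator until a run is W-good
5:         E_k ← the envelope of that run
6:     for all (Q_1, ..., Q_j) in E_1 × ... × E_j
7:         Q ← Q_1 ∩ ... ∩ Q_j
8:         if Q is nonempty and dim Q ≤ d then append Q to L
9: return L
```

**Algorithm 2** DrawSample$(\mathcal L=(Q_1,\dots,Q_k))$

```
1: loop
2:     choose i with probability proportional to |Q_i|
3:     choose y uniformly from Q_i
4:     if y lies in none of Q_1, ..., Q_(i-1) and y ∈ R then return y
```

The cubes formed on line 7 of CompileCover always cover $R$. The work lies in showing that they still do after line 8 has discarded the large ones.

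**Parallelization.** Calls to DrawSample share only the read-only list $\mathcal L$. They can run on any number of cores without communication, and their outputs are independent given $\mathcal L$.

## 5 Analysis

We state the results here and prove them in the Appendix. The first is the simulation theorem.

**Theorem 1.** *Suppose that a $u$-bounded black-box generator, run on $F$ with a solver that returns certificates, is $W$-good with probability at least $p$. Let $j\ge13$ and $M\ge u|R|/p$.*

1. *CompileCover makes at most $2n(n+1)j/p$ runs in expectation, and its output satisfies*
$$\mathrm{cost}(\mathcal L)\le 6n(n+1)\,\frac{M}{|R|}\,2^{8n/2^j}\,W^j .$$
2. *With probability at least $1-2^{-n}$, the list $\mathcal L$ covers $R$.*
3. *Whenever it does, DrawSample returns an exactly uniform witness after at most $\mathrm{cost}(\mathcal L)$ membership tests in expectation.*

*In particular, for $n\ge1024$,*
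$$\rho(R)\le 12\,n(n+1)\,\frac up\,W^{\lceil\log n\rceil+3}.$$

A run that takes time $\tau$ and makes at most $q$ unsatisfiable calls has weight at most $\tau^q$. Thus, for constant $u/p$, a generator with polylogarithmically many unsatisfiable calls can run in quasi-polynomial time only on formulas of quasi-polynomial rejection cost.

For hashing-based algorithms we can ignore preprocessing, and need not assume any guarantee.

**Corollary 1.** *Fix $m$ and a pairwise independent family of hash functions into $\{0,1\}^m$. Suppose that, with probability at least $p$, the cell contains a witness and its closing query receives a certificate of length at most $W$. Then parts 1–3 of Theorem 1 hold with cell enumerations as runs and $M\ge2|R|/p^2$.*

Every successful sampling step of UniGen2 closes a nonempty cell for one of three values of $m$. The corollary therefore applies to it with a loss of a factor 3 in $p$.

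Next we prove a converse. Let $\mathsf{Isolate}_m$ be the generator that draws a cell $C$ from $H_{xor}(n,m)$ and queries it. If it receives a witness $y$, it queries $C\setminus\{y\}$ and outputs $y$ on the answer $\bot$. In all other cases it fails.

**Theorem 2.** *$\mathsf{Isolate}_m$ is 1-bounded for every $m$. If $m=\lceil\log|R|\rceil+1$ and the solver returns shortest certificates, it is $16n\rho(R)$-good with probability at least $1/8$.*

Hence $\rho(R)$ determines, up to a quasi-polynomial, the least weight that any generator with constant $u/p$ can achieve on $R$. A single XOR cell is optimal in this sense.

Finally, we consider solvers that recover XORs [20]. Here $G$ consists of XORs and clauses. The engine may send the Gaussian module any XOR on at most $w$ variables of $X$ that follows from $F$ and the lemmas so far. Later lemmas may depend on these XORs and may mention all of $X$.

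Call a nonempty subset of $\{0,1\}^X$ a *$w$-flat* if it is defined by XORs on at most $w$ variables each, where $w\ge1$. A *$w$-certificate* is a list of $w$-flats that covers the satisfying assignments of $F$, and whose projections on $S$ avoid $G$.

A solver with recovery yields one flat per lemma, namely the assignments that falsify the lemma and satisfy all XORs recovered before it. No such assignment satisfies $G$. Moreover, each satisfying assignment of $F$ lies in the flat of the first lemma it falsifies.

Define $\rho_\oplus(R)$ like $\rho(R)$, with affine subspaces in place of cubes. DrawSample works unchanged on such lists.

**Theorem 3.** *Suppose that a $u$-bounded black-box generator is $W$-good on $F$ with probability at least $p$, where weight is measured by $w$-certificates. Let $N=|X|$ and $\lambda=2+w\log(N+1)$. Then for every $s\ge4$,*
$$\rho_\oplus(R)\le 2^{s+1}\,\frac up\,W^{2\lambda N/s}.$$
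*If $S=X$, then also $\rho_\oplus(R)\le32\,(u/p)\,W^{\lceil2\lambda\ln n\rceil}$.*

The second bound is quasi-polynomial for polylogarithmic $w$. The first, which allows projection, is considerably weaker.

## 6 Evaluation

We ran no experiments. Instead we test the bounds on explicit formulas, to answer three questions.

1. Is the exponent $\log n$ necessary?
2. How does the number of calls trade against their difficulty?
3. How much does the sampling set matter?

### 6.1 The exponent

**Theorem 4.** *Let $R$ consist of the vectors of Hamming weight $\lceil\log n\rceil$, and let $m=\lceil\log|R|\rceil+1$. For large $n$, $\mathsf{Isolate}_m$ with shortest certificates is $O(n\log^2n)$-good with probability at least $1/8$. However, $\rho(R)\ge n^{(1-o(1))\log n}$.*

So for no $\eta>0$ can the exponent in Theorem 1 be lowered to $(1-\eta)\log n$, even for XOR hashing and with any polynomial prefactor. This statement concerns lemma counts and does not bound the engine's running time.

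### 6.2 Calls against lemmas

Let $F_t=\bigwedge_{i=1}^t(\neg x_{2i-1}\vee\neg x_{2i})$, with $S=X$ and $n=2t$. This formula is trivial to solve and to sample directly.

**Theorem 5.**

1. *If a $u$-bounded black-box generator is $W$-good on $F_t$ with probability at least $p$, then*
$$\log W\ge \frac n{130}-\frac1{13}\log\frac{6n(n+1)u}{p}.$$
2. *For every $1\le q\le t$, some 1-bounded generator always succeeds on $F_t$ with $q$ unsatisfiable calls, each having a certificate of length at most $2^{\lceil t/q\rceil}$.*
3. *If weight is measured by $w$-certificates and $u/p=2^{o(n)}$, then $\log W=\Omega(n/(w\log n))$.*

For constant $u/p$, a constant number of unsatisfiable calls therefore forces exponentially many lemmas. Polynomially many lemmas per call force $\Omega(n/\log n)$ such calls.

One consequence does not depend on the solver at all. An unsatisfiable query made of polynomially many clauses and XORs of length at most $\ell$ over $S$ has a certificate of length $2^\ell n^{O(1)}$, given by its own CNF expansion. A generator with constant $u/p$ that uses such queries must satisfy $q(\ell+\log n)=\Omega(n)$ on $F_t$. Short XORs, a constant number of unsatisfiable calls, and a pointwise guarantee cannot be had together.

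### 6.3 The sampling set

Consider $t$ disjoint gates $z_i\leftrightarrow x_i\wedge y_i$. If $S$ is the set of inputs, then $R$ is a cube, and Theorem 2 gives certificates of linear length. If $S=X$, then $\rho(R)=2^{\Omega(t)}$ by Lemma 1. Theorem 1, with a large constant $j$, then shows that every generator with constant $u/p$ has weight $2^{\Omega(t)}$. Restricting to an independent support, as in [6,7], can thus give an exponential saving that no choice of hash family replaces.

## 7 Conclusion

In the DPLL(T) model, the refutations of a black-box generator with a pointwise guarantee already contain a rejection sampler. Extracting it raises the weight to the power $\log n+O(1)$, and the leading term is optimal.

The result has three limits.

- **It is asymptotic.** It says little at the sampling-set sizes reported in [6], which are at most 78.
- **It needs the pointwise guarantee.** A constant total variation error would add a term to Lemma 5 that our argument cannot absorb.
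- **Some restriction on auxiliary variables is necessary.** With selector variables visible to the engine, the calls in Theorem 5(2) merge into one call with a linear-size resolution refutation.

Whether an affine version of Corollary 1 holds for random XOR cells in unrestricted resolution over parities is left open.

## References

1. R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194(3), 2021.
2. P. Beame and G. Sun. Extending CDCL to disjunctions of parity equations. In *Proc. of SAT*, 2026.
3. M. Bellare, O. Goldreich, and E. Petrank. Uniform generation of NP-witnesses using an NP-oracle. *Information and Computation*, 163(2), 2000.
4. K. Braun. An exponential lower bound for the bit pigeonhole principle in resolution over parities. arXiv:2609.23015, 2026.
5. D. Chakraborty, S. Chakraborty, G. Kumar, and K. S. Meel. Approximate model counting: Is SAT oracle more powerful than NP oracle? In *Proc. of ICALP*, 2023.
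6. S. Chakraborty, D. J. Fremont, K. S. Meel, S. A. Seshia, and M. Y. Vardi. On parallel scalable uniform SAT witness generation. In *Proc. of TACAS*, 2015.
7. S. Chakraborty, K. S. Meel, and M. Y. Vardi. Balancing scalability and uniformity in SAT witness generator. In *Proc. of DAC*, 2014.
8. R. Delannoy and K. S. Meel. On almost-uniform generation of SAT solutions: The power of 3-wise independent hashing. In *Proc. of LICS*, 2022.
9. J. M. Dudek, K. S. Meel, and M. Y. Vardi. The hard problems are almost everywhere for random CNF-XOR formulas. In *Proc. of IJCAI*, 2017.
10. K. Frankston, J. Kahn, B. Narayanan, and J. Park. Thresholds versus fractional expectation-thresholds. *Annals of Mathematics*, 194(2), 2021.
11. C. P. Gomes, A. Sabharwal, and B. Selman. Near-uniform sampling of combinatorial spaces using XOR constraints. In *Proc. of NIPS*, 2006.
12. L. Hadarean, A. Horn, and T. King. A concurrency problem with exponential DPLL(T) proofs. arXiv:1506.01602, 2015.
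13. M. Jerrum, L. Valiant, and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *TCS*, 43, 1986.
14. R. M. Karp, M. Luby, and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *Journal of Algorithms*, 10(3), 1989.
15. J. L. Kelly. A new interpretation of information rate. *Bell System Technical Journal*, 35(4), 1956.
16. T. Laitinen, T. Junttila, and I. Niemelä. Extending clause learning SAT solvers with complete parity reasoning. arXiv:1207.0988, 2012.
17. K. S. Meel and S. Akshay. Sparse hashing for scalable approximate model counting: Theory and practice. In *Proc. of LICS*, 2020.
18. R. Nieuwenhuis, A. Oliveras, and C. Tinelli. Solving SAT and SAT modulo theories. *JACM*, 53(6), 2006.
19. S. Pang. A degree–size relation for resolution over polynomials. arXiv:2610.00837, 2026.
20. M. Soos and K. S. Meel. BIRD: Engineering an efficient CNF-XOR SAT solver and its applications to approximate model counting. In *Proc. of AAAI*, 2019.
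21. L. Stockmeyer. The complexity of approximate counting. In *Proc. of STOC*, 1983.
22. Y. K. Tan, J. Yang, M. Soos, M. O. Myreen, and K. S. Meel. Formally certified approximate model counting. In *Proc. of CAV*, 2024.
23. L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. *TCS*, 47, 1986.

# APPENDIX

## A Detailed Proofs

Section A.1 proves the theorems. It relies on lemmas about intersections of envelopes in Section A.2, and about single runs in Section A.3.

A random list $\mathcal E$ of sets covering $R$ is *$M$-thin* if, for every nonempty $P\subseteq\{0,1\}^n$,
$$\Pr\Big[P\subseteq\bigcup\mathcal E\Big]\le \frac M{|P|}.$$
Taking $P=R$ shows that $M\ge|R|$.

If $Z$ is a sum of pairwise independent indicators with mean $\mu$, then $\mathsf E Z^2\le\mu+\mu^2$. By Cauchy–Schwarz,
$$\Pr[Z=0]\le 1/(1+\mu).\tag{1}$$

### A.1 Proofs of the theorems

*Proof of Theorem 1.* The algorithm needs $2n(n+1)j$ good runs, and each takes at most $1/p$ attempts in expectation. The envelopes it uses are independent and identically distributed. By Lemma 5 they are $M$-thin.

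The output has at most $2n(n+1)W^j$ cubes, each of size at most $2^d=2M\cdot2^{8n/2^j}$. Since $M\ge|R|$, each contributes at most $3(M/|R|)2^{8n/2^j}$ to the cost. This proves part 1.

Fix $x\in R$ and one iteration of line 2. From each of the $j$ envelopes take the first cube containing $x$. By Lemma 4, the intersection of these cubes has expected dimension at most $d-1$. If $d\ge n$, it is always retained. Otherwise, Markov's inequality shows that it is retained with probability at least $1/d\ge1/(n+1)$. Hence $x$ remains uncovered after all iterations with probability at most $e^{-2n}$. A union bound gives $2^ne^{-2n}\le2^{-n}$, which proves part 2.

Let $V=\sum_{Q\in\mathcal L}|Q|$. In one trial, DrawSample returns each covered witness with probability exactly $1/V$. If $\mathcal L$ covers $R$, the output is therefore uniform, and the expected number of trials is $V/|R|\le\mathrm{cost}(\mathcal L)$. This proves part 3.

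For the last claim, take $M=u|R|/p$ and $j=\lceil\log n\rceil+3$. Then $j\ge13$ and $8n/2^j\le1$. ∎

*Proof of Corollary 1.* A cell contains a witness with probability at most $|R|2^{-m}$, so $2^m\le|R|/p$. By Lemma 6, the certificate conditioned on the event in the statement is thin with parameter $(2^m+|R|)/p\le2|R|/p^2$. The preceding proof uses only thinness, the length bound $W$, and the probability $p$. ∎

*Proof of Theorem 2.* The output is $y$ exactly when $C\cap R=\{y\}$. Conditioned on $y\in C$, the other points lie in $C$ pairwise independently. By (1),
$$\Pr[\text{output}=y]\le\frac{2^{-m}}{1+(|R|-1)2^{-m}}\le\frac1{|R|}.$$

For the stated $m$, we have $\mu=|R|2^{-m}\in(1/4,1/2]$. A union bound over the other witnesses shows that the success probability is at least $\mu(1-\mu)\ge3/16$.

Let $\mathcal L$ be a cover of cost $\rho(R)$. Removing a point from a cube leaves a disjoint union of at most $n$ cubes. So $Q\setminus C$ is a union of at most $1+(n-1)|Q\cap C|$ cubes. On success, these cubes for all $Q\in\mathcal L$, together with $\{y\}$, form a certificate. Since $y$ lies in some $Q\cap C$, its length is at most
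$$Y=\sum_{Q\in\mathcal L}\big(1+n|Q\cap C|\big).$$
Now $\mathsf EY\le n\rho(R)$, so $\Pr[Y>16n\rho(R)]\le1/16$. The run is thus good with probability at least $3/16-1/16$. ∎

*Proof of Theorem 3.* Let $\pi$ denote projection on $S$, and put $M=u|R|/p$. Form the envelope $\mathcal E$ of a good run by intersecting flats in $\{0,1\}^X$. It consists of at most $W$ $w$-flats and covers all satisfying assignments. Its projection avoids every unsatisfiable query, so the projection is $M$-thin by Lemma 5.

For a $w$-flat $P$, define its excess as $\Delta=\log(|\pi P|/M)$. We claim that if $\Delta\ge4$, then with probability at least $1/2$, every nonempty $P\cap Q$ with $Q\in\mathcal E$ has codimension greater than $\Delta/(2\lambda)$ in $P$.

There are at most $D=(N+1)^w$ linear forms on at most $w$ variables, and $4D=2^\lambda$. A $w$-flat $P'$ of codimension $c$ in $P$ is cut out of $P$ by $c$ of its defining XORs. There are thus at most $(2D)^c$ such flats. Each has $|\pi P'|\ge2^{-c}|\pi P|$, so it lies in a member of $\mathcal E$ with probability at most $2^{c-\Delta}$. The claim follows from
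$$\sum_{0\le c\le \Delta/(2\lambda)}(4D)^c\,2^{-\Delta}\le2^{1-\Delta/2}\le\tfrac12 .$$

Start from $\{0,1\}^X$. As long as some current flat has excess greater than $s$, replace it by its nonempty intersections with an envelope satisfying the claim. The current flats always cover the satisfying assignments.

Each replacement lowers the dimension by more than $s/(2\lambda)$, so the recursion has depth $k\le2\lambda N/s$. It ends with at most $W^k$ flats, whose projections are affine subspaces of size at most $2^sM$. As $u/p\ge1$, their cost is at most $2^{s+1}(u/p)W^k$.

If $S=X$, take $s=4$. The excess starts at no more than $n$, and each replacement multiplies it by at most $1-1/(2\lambda)$. Hence $k\le\lceil2\lambda\ln n\rceil$. ∎

*Proof of Theorem 4.* Put $r=\lceil\log n\rceil$, so that $m=O(\log^2n)$. Write the cell as $C=\{x:Ax=b\}$, where $A$ has columns $A_1,\dots,A_n$.

As in Theorem 2, $C$ contains exactly one witness $y$ with probability at least $3/16$. The expected number of vectors of weight below $r$ in $C$ is at most $\sum_{i<r}\binom ni/\binom nr=o(1)$. So with probability at least $1/8$, the run succeeds and $C$ contains no such vector. Fix a cell with both properties.

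For $v\in\mathbb F_2^m$ with $v\cdot b=1$, let $Q_v$ be the cube that fixes $x_i=0$ whenever $v\cdot A_i=1$. On $Q_v$ we have $v\cdot Ax=0$, so $Q_v$ is disjoint from $C$.

Let $x\in R\setminus\{y\}$. No vector supported within the support of $x$ lies in $C$. Hence $b$ is outside the span of the $r$ corresponding columns. A uniform $v$ therefore satisfies $v\cdot b=1$ and $x\in Q_v$ with probability at least $2^{-r-1}$.

Choose $2^{r+1}m$ independent vectors $v$. The expected number of uncovered points of $R\setminus\{y\}$ is at most $|R|e^{-m}<1$, so some choice covers them all. Adding $\{y\}$ gives a certificate of length $O(n\log^2n)$.

Now consider any cover of $R$. If it has a cube of dimension above $2m$, its cost is at least $2^{2m}/|R|\ge|R|$. Otherwise each cube contains at most $(2m)^r$ vectors of weight $r$. In both cases the cost is at least
$$\frac{|R|}{(2m)^r}\ge\Big(\frac n{2mr}\Big)^r=n^{(1-o(1))\log n}.\qquad∎$$

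**Lemma 1.** *Let $R=R_0^t$, and let $\gamma$ be the maximum of $|Q\cap R_0|/\sqrt{|Q||R_0|}$ over cubes $Q$. Then $\rho(R)\ge\gamma^{-t}$, and $\gamma<1$ unless $R_0$ is a cube. For $R_0=\{00,01,10\}$, we have $\rho(R)\ge(4/3)^{t/2}$ and $\rho_\oplus(R)\ge(9/7)^{t/4}$.*

*Proof.* The ratio defining $\gamma$ is at most 1, with equality only when $Q=R_0$. A cube in the product space is a product of cubes, so it satisfies
$$\frac{|Q\cap R|}{|R|}\le\gamma^t\sqrt{\frac{|Q|}{|R|}}\le\gamma^t\Big(1+\frac{|Q|}{|R|}\Big).$$
Summing over a cover gives $\rho(R)\ge\gamma^{-t}$. For the three-point set, $\gamma=\sqrt3/2$.

That set has 21 ordered quadruples with sum zero, so $R$ has $21^t$. If $Q$ is affine, sums of two points of $Q$ take at most $|Q|$ values. Cauchy–Schwarz then gives $|Q\cap R|^4\le21^t|Q|$. Therefore
$$\frac{|Q\cap R|}{|R|}\le\Big(\frac79\Big)^{t/4}\Big(\frac{|Q|}{|R|}\Big)^{1/4}\le\Big(\frac79\Big)^{t/4}\Big(1+\frac{|Q|}{|R|}\Big),$$
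and we sum as before. ∎

*Proof of Theorem 5.* Theorem 1 with $j=13$, together with Lemma 1, gives
$$(4/3)^{n/4}\le6n(n+1)(u/p)\,2^{n/1024}\,W^{13}.$$
Part 1 follows because $\frac14\log\frac43-\frac1{1024}>\frac1{10}$.

For part 2, let $R_t$ be the witness set of $F_t$. Divide the clauses into $q$ nonempty groups of size at most $\lceil t/q\rceil$. For each group, query the set of assignments violating one of its clauses, and fail unless the answer is $\bot$. Then choose $y$ uniformly from $R_t$, query $\{y\}$, and output $y$ if it is a witness.

On an arbitrary set $R$, this generator can succeed only if $R\subseteq R_t$. In that case every output has probability $1/|R_t|\le1/|R|$, so the generator is 1-bounded. On $F_t$ it always succeeds. Choosing one true literal from each clause of a group, in all possible ways, gives the required certificate.

For part 3, apply Theorem 3 with $N=n$ and $s=n/50$. By Lemma 1,
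$$2^{0.045n}\le2^{1+n/50}(u/p)\,W^{100\lambda},$$
and $\lambda=O(w\log n)$. ∎

### A.2 Analysis of CompileCover

Define $g(a)=1-H(a)$ for $a\ge1/2$, and $g(a)=0$ otherwise.

**Lemma 2.** *Let $K$ be a random subset of $\{1,\dots,n\}$ such that $\Pr[J\subseteq K]\le M2^{-|J|}$ for every $J$. Put $a_i=\Pr[i\in K]$. Then $\sum_ig(a_i)\le\log M$.*

*Proof.* Let $\beta_i=\max(0,2a_i-1)$. Independently of $K$, form $J$ by including each $i$ independently with probability $\beta_i$. Define
$$Y(K)=\mathsf E_J\big[2^{|J|}\mathbf 1_{J\subseteq K}\big]=\prod_{i\in K}(1+\beta_i)\prod_{i\notin K}(1-\beta_i).$$
The hypothesis gives $\mathsf EY\le M$. Also $Y>0$ almost surely, since $\beta_i=1$ only if $a_i=1$. By Jensen's inequality,
$$\log M\ge\mathsf E\log Y=\sum_i\big(a_i\log(1+\beta_i)+(1-a_i)\log(1-\beta_i)\big)=\sum_ig(a_i),$$
where $0\log0=0$. ∎

The next inequality is the source of the sharp exponent.

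**Lemma 3.** *For every integer $j\ge13$ and every $a\in[0,1]$, we have $a^j\le g(a)+8\cdot2^{-j}$.*

*Proof.* We distinguish three ranges.

**Case 1:** $a\le\frac12+\frac1j$. Then $a^j\le2^{-j}(1+2/j)^j\le e^22^{-j}<8\cdot2^{-j}$.

**Case 2:** $\frac12+\frac1j\le a\le1-\frac1j$. Pinsker's inequality gives
$$g(a)\ge\tfrac2{\ln2}(a-\tfrac12)^2\ge2.8(a-\tfrac12)^2.$$
It suffices to show that $f(a)=2.8(a-\frac12)^2a^{-j}$ is at least 1. The derivative of $f$ has the sign of $j/2-(j-2)a$, which is decreasing in $a$. So $f$ attains its minimum at an endpoint. At the left endpoint, $f\ge2.8\cdot2^j/(e^2j^2)>1$. At the right endpoint, $f\ge2.8\,e\,(\frac12-\frac1{13})^2>1$.

**Case 3:** $b=1-a\le\frac1j$. We must show that $H(b)\le1-(1-b)^j+8\cdot2^{-j}$. This is clear for $b=0$. Otherwise we use $H(b)\le b\log(e/b)$.

If $b\ge2/j^2$, then
$$H(b)\le b\log(ej^2/2)\le0.63\,jb\le1-e^{-jb}\le1-(1-b)^j .$$
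The second inequality uses $j\ge13$, and the third uses $jb\le1$.

If $b<2/j^2$, then $1-(1-b)^j\ge jb-j^2b^2/2\ge(j-1)b$. Moreover,
$$H(b)-(j-1)b\le b\log\frac{e\,2^{1-j}}b\le2^{1-j}\log e<8\cdot2^{-j},$$
because the second expression is largest at $b=2^{1-j}$. ∎

**Lemma 4.** *Let $\mathcal E_1,\dots,\mathcal E_j$ be independent copies of an $M$-thin list of cubes, with $j\ge13$. Fix $x\in R$, and let $Q_k$ be the first cube of $\mathcal E_k$ containing $x$. Then*
$$\mathsf E\dim(Q_1\cap\dots\cap Q_j)\le\log M+8n/2^j .$$

*Proof.* Let $K$ be the set of free coordinates of $Q_1$. If $J\subseteq K$, then $Q_1$ contains the cube through $x$ with free coordinates $J$. This is a fixed set of size $2^{|J|}$. By thinness, $K$ satisfies the hypothesis of Lemma 2.

All the cubes $Q_k$ contain $x$, so their intersection is a cube. Coordinate $i$ is free in it exactly when it is free in every $Q_k$, which has probability $a_i^j$. By Lemmas 3 and 2,
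$$\sum_ia_i^j\le\sum_ig(a_i)+8n/2^j\le\log M+8n/2^j.\qquad∎$$

### A.3 Analysis of a single run

**Lemma 5.** *Run a $u$-bounded black-box generator with any solver for $R$, and let $P\subseteq\{0,1\}^n$ be nonempty. The probability that the run succeeds and all its unsatisfiable queries are disjoint from $P$ is at most $u|R|/|P|$. Consequently, if good runs have probability at least $p$, the envelope of a run conditioned to be good is $(u|R|/p)$-thin.*

*Proof.* Let $\Sigma$ be the solver. Define a solver $\Sigma'$ for $R'=R\cup P$ as follows. It forwards each query $G$ to $\Sigma$. If $\Sigma$ answers $\bot$ and $G$ meets $P$, it returns a point of $G\cap P$. Otherwise it repeats the answer of $\Sigma$. All these answers are correct for $R'$.

Run the generator with $\Sigma$ and with $\Sigma'$, using the same random choices. On the event in the statement the two runs coincide, so the run with $\Sigma'$ outputs a point of $R$. The generator is $u$-bounded on $R'$, so this has probability at most
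$$|R|\cdot u/|R'|\le u|R|/|P|.$$

If $P$ lies in the union of the envelope, it is disjoint from every unsatisfiable query. Conditioning on a good run multiplies the probability by at most $1/p$. ∎

**Lemma 6.** *Let $C$ be the cell of a pairwise independent hash function into $\{0,1\}^m$. For every nonempty $P$, the closing query $C\setminus R$ is disjoint from $P$ with probability at most $(2^m+|R|)/|P|$.*

*Proof.* Let $k=|P\setminus R|$, and apply (1) to $Z=|C\cap(P\setminus R)|$. Since $|P|\le k+|R|$,
$$\Pr[Z=0]\le\frac{2^m}{2^m+k}\le\frac{2^m+|R|}{2^m+k+|R|}\le\frac{2^m+|R|}{|P|}.\qquad∎$$
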